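# Sharp Worst-Case Funnel Widths for Decentralized $k$-hop Prescribed Performance Observers Designed from Neighborhood Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the agents of a $k$-hop Prescribed Performance Observer can select their funnels on a time-invariant graph that they do not know. Let $k\ge3$, and let $n_j$ be the number of agents within $k$ hops of agent $j$. We show that the funnels $\delta(t)/n_j^{k-2}$ keep all estimation errors below $\delta(t)$ on every directed or undirected graph, provided that the disagreements start inside them. Among rules that depend on $n_j$ alone, the exponent $k-2$ is optimal, even for undirected graphs. If the graph is undirected and the agents know a bound $N$ on the network size, the exponent drops to $m=\lceil\log_2k\rceil-1$, at the cost of a factor $O(\ln N)$ for fixed $k$. No such drop occurs on directed graphs. For undirected graphs, large $n_j$ and $N\ge n_j^{m+1}$, we determine the best worst-case width up to a factor that depends only on $k$. The converse results concern the standard unweighted disagreement, and they hold even for a designer who knows the whole graph.

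## I. Introduction

In a heterogeneous multi-agent system (MAS), the task of an agent often involves agents with which it cannot communicate. A $k$-hop observer bridges this gap by letting each agent estimate the states of those at most $k$ hops away. Its appeal is scalability: the memory an agent needs depends on its $k$-hop neighborhood and not on the network. It is natural to ask whether the tuning of the observer can have the same property.

Prescribed Performance Control [1] and funnel coupling [2] confine a locally measured disagreement to a prescribed funnel, without knowledge of the graph or of disturbance bounds. The graph reappears when a bound on the disagreement is converted into a bound on the error. This conversion uses the algebraic connectivity and the number of agents in [2], and the smallest singular value of a pinned Laplacian in [3].

The same holds for the $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) of Zaccherini, Liu and Dimarogonas [4]. Its agents know only their $1$-hop and $k$-hop neighbor sets, yet its funnels must satisfy $\|\rho\|\le\lambda_{\min}(M)\delta$, where $M$ is a grounded Laplacian and $\delta$ is the error bound. The less conservative condition of [5] requires the entries of $M^{-1}$. For unknown directed graphs, which may also switch, [6] uses the number of agents $N$ and obtains widths $\delta N^{-(1+o(1))N}$. To our knowledge, it has not been asked whether an agent can choose its funnel from its neighbor sets, or how narrow that funnel must be.

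We answer both questions for time-invariant graphs and $k\ge3$. Let $n_j$ be the number of agents within $k$ hops of $j$, and let $m=\lceil\log_2k\rceil-1$.

- The width $\delta/n_j^{k-2}$ is valid on every graph (Theorem 1). On directed graphs, both the exponent and the constant $1$ are asymptotically optimal, even if $N$ is known (Theorem 2).
- On undirected graphs with at most $N$ agents, the width $\delta/(2k^2\Psi(n_j,\ln N))$ is valid, where $\Psi$ is an explicit function with $\Psi(n,\ln N)\le kn^m\ln N$ (Theorem 3).
- For large $n_j$ and $N\ge n_j^{m+1}$, this second rule is worst-case optimal up to a factor that depends only on $k$ (Theorem 4). In particular, without a bound on $N$, the exponent $k-2$ is also optimal on undirected graphs.

Thus no global information is needed, but on undirected graphs one crude piece of it reduces the exponent from linear to logarithmic in $k$.

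Section II sets up the problem, and Section III reduces it to an inequality for a Green function. Sections IV and V give the designs without and with a bound on $N$. Section VI proves optimality on undirected graphs, Section VII evaluates the designs on examples, and Section VIII concludes.

## II. Preliminaries and Problem Setting

**Notation:** The vector of ones is $\mathbf 1$, and inequalities between vectors or matrices are entrywise. We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on $k$. A prescribed performance function is a positive, bounded $\mathcal C^1$ function on $\mathbb R_{\ge0}$ with bounded derivative. The integer $k\ge3$ is fixed.

### A. Multi-agent systems

As in [4], agent $i\in\mathcal V$ evolves according to
$$\dot x_i=f_i(x_i)+g_i(u_i)+w_i(\boldsymbol x,t).\tag{1}$$
We present the case of scalar states. Let $\hat g_i^j$ be the estimate of $g_i(u_i)$ used by agent $j$. It may come from the input observer of [4], or it may be zero.

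**Assumption 1.** Each $f_i$ is locally Lipschitz, and the trajectories of (1) exist on $\mathbb R_{\ge0}$. Along them, $g_i(u_i)$, $w_i$ and $\hat g_i^j$ are measurable and locally bounded in time.

No bounds on these signals are known to the agents.

### B. Communication graph

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite and has no self-loops. An edge $l\to j$ means that $j$ receives from $l$, and $\mathcal N_j$ is the set of such $l$. The graph is undirected if all edges are bidirectional. Let $\operatorname{dist}(l,j)$ be the length of a shortest path from $l$ to $j$. Agent $j$ estimates the agents in $\mathcal N_j^{k\text{-hop}}=\{l:2\le\operatorname{dist}(l,j)\le k\}$.

**Assumption 2.** The graph is time invariant. Each agent $j$ knows $\mathcal N_j$ and $\mathcal N_j^{k\text{-hop}}$, and it relays the states of the agents in $\mathcal N_j$.

In particular, agent $j$ knows its *neighborhood size*
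$$n_j=1+|\mathcal N_j|+|\mathcal N_j^{k\text{-hop}}|=|\{l:\operatorname{dist}(l,j)\le k\}|.$$

### C. State estimates and observer

We analyze one target $i$ at a time and drop its index where possible. The *depth* of an agent is $d(j)=\operatorname{dist}(i,j)$. The target is estimated by the agents in $\mathcal O=\{j:2\le d(j)\le k\}$, which we assume nonempty. Let $\hat x^j$ be the estimate held by $j\in\mathcal O$, let $\tilde x^j=\hat x^j-x_i$, and let $h_j$ be the number of agents of depth one in $\mathcal N_j$. The disagreement of $j$ is
$$\xi_j=\sum_{l\in\mathcal N_j\cap\mathcal O}(\hat x^j-\hat x^l)+h_j(\hat x^j-x_i).\tag{2}$$
Given prescribed performance functions $\rho_j$, called funnels, the $k$-hop PPSO of [4] is
$$\dot{\hat x}^j=f_i(\hat x^j)+\hat g_i^j-\phi_j,\qquad \phi_j=\frac1{\rho_j}\Phi\Big(\frac{\xi_j}{\rho_j}\Big),\qquad \Phi(e)=\frac{2}{1-e^2}\ln\frac{1+e}{1-e}.\tag{3}$$

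**Remark 1.** Wide funnels are desirable. The gain of (3) at $\xi_j=0$ is $4/\rho_j^2$, and an error of $2\rho_j$ in one received estimate takes $\xi_j/\rho_j$ out of the domain of $\Phi$.

### D. Problem formulation

Let the prescribed performance function $\delta$ be the error bound required for the target.

**Definition 1.** The funnels are *valid* if the following holds for all data satisfying Assumption 1 and all initial estimates with $|\xi_j(0)|<\rho_j(0)$, $j\in\mathcal O$: the solution of (3) exists on $\mathbb R_{\ge0}$, and $|\tilde x^j(t)|<\delta(t)$ for all $j\in\mathcal O$ and $t\ge0$.

**Problem 1.** Find positive functions $F$, as large as possible, such that the funnels $\rho_j=F(n_j)\delta$ are valid for every target in every graph. Determine how much larger $F$ can be if the graph is known to be undirected, or to have at most $N$ agents.

## III. Disagreement Dynamics

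### A. Disagreement vector and problem reformulation

Stacking (2) gives $\xi=M\tilde x$. Here $M_{jj}=h_j+|\mathcal N_j\cap\mathcal O|$, $M_{jl}=-1$ for $l\in\mathcal N_j\cap\mathcal O$, and all other entries are zero. Thus $M\mathbf 1=h$. The matrix $M$ is invertible and $M^{-1}\ge0$ [6, Sec. III-A].

The sufficiency of the following condition appears in [5, Eq. (14)] for undirected graphs. We give a proof for our setting and add the converse.

**Lemma 1.** The funnels are valid if and only if
$$M^{-1}\rho(t)\le\delta(t)\mathbf 1\quad\text{for all }t\ge0.\tag{4}$$
If (4) fails, the error bound is violated for an integrator target with a constant disturbance and zero initial estimation error.

*Proof.* We first show that the solution is global for any funnels. Suppose that its maximal interval is bounded. On this interval $|\xi_j|<\rho_j$, so $\tilde x$ is bounded, and $\dot{\tilde x}=b-\phi$ with $b$ bounded. With $e_j=\xi_j/\rho_j$, differentiation gives
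$$\dot\phi_j=\frac{\Phi'(e_j)}{\rho_j^2}\big[\zeta_j-(M\phi)_j\big],\qquad \zeta_j=(Mb)_j-\dot\rho_j\Big(e_j+\frac{\Phi(e_j)}{\Phi'(e_j)}\Big).$$
The function $\Phi$ is odd with nonnegative Taylor coefficients, so $\Phi'\ge4$ and $|\Phi|\le\Phi'$. Hence $|\zeta_j|\le Z$ for some constant $Z$.

Let $z=M^{-1}\mathbf 1>0$ and $Y=\max_j|\phi_j|/z_j$. If $\pm\phi_j=Yz_j$, the sign pattern of $M$ gives $\pm(M\phi)_j\ge Y(Mz)_j=Y$. Therefore $\dot Y<0$ at almost every time at which $Y>Z$. So $\phi$ is bounded and the $e_j$ stay in a compact subset of $(-1,1)$, which contradicts maximality.

It follows that $|\tilde x^l|<(M^{-1}\rho)_l$ at all times, so (4) is sufficient.

If (4) fails, there are $t_0>0$, $l\in\mathcal O$ and $\vartheta\in(0,1)$ with $\vartheta(M^{-1}\rho(t_0))_l>\delta(t_0)$. Take $f_i=g_i=\hat g_i^j=0$, $w_i=-W$ and $\tilde x(0)=0$, so that $\dot{\tilde x}=W\mathbf 1-\phi(t,M\tilde x)$. For $W$ large, the function $y(t)=\vartheta(t/t_0)M^{-1}\rho(t)$ satisfies $\dot y\le W\mathbf 1-\phi(t,My)$ on $[0,t_0]$. Hence
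$$\tfrac{d}{dt}(\tilde x-y)\ge-A(t)M(\tilde x-y)$$
for a continuous positive diagonal matrix $A(t)$. The off-diagonal entries of $-A(t)M$ are nonnegative, so its transition matrix is nonnegative. Thus $\tilde x\ge y$, and $\tilde x^l(t_0)>\delta(t_0)$. ∎

Call a vector $c>0$ *admissible* if $M^{-1}c\le\mathbf 1$. By Lemma 1, the funnels are valid exactly when the vector of *relative widths* $\rho(t)/\delta(t)$ is admissible at every time. Problem 1 therefore becomes the following.

**Problem 2.** For each class of graphs in Problem 1, find $F$, as large as possible, such that $c_j=F(n_j)$ is admissible throughout the class.

### B. Green function and shortest path forest

Fix $l\in\mathcal O$, called the *source*, and let $\gamma(v)=(M^{-1})_{lv}\ge0$. Admissibility means that
$$\sum_{j\in\mathcal O}\gamma(j)c_j\le1\quad\text{for every source }l.\tag{5}$$

For each $v\in\mathcal O$ of depth at least three, choose a parent $v^-\in\mathcal N_v$ of depth $d(v)-1$. This defines a forest on $\mathcal O$ whose roots are the agents of depth two. Write $j\succeq v$ if $j=v$ or $j$ is a descendant of $v$. The forest is used only in the analysis.

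The row vector $\gamma^\top M$ is the $l$-th unit vector. Since $M\mathbf 1=h$ and $M_{vv}\le|\mathcal N_v|$, this gives
$$\sum_{d(v)=2}\gamma(v)\le\gamma^\top h=1,\qquad\sum_{u:\,u^-=v}\gamma(u)\le|\mathcal N_v|\,\gamma(v).\tag{6}$$
If $j\succeq v$, then $\operatorname{dist}(v,j)\le k-2$, so $v$ and all of $\mathcal N_v$ are counted in $n_j$. Hence
$$n_j\ge1+|\mathcal N_v|\quad\text{for all }j\succeq v.\tag{7}$$

If $\mathcal G$ is undirected, regard each edge as a unit resistor, ground the agents of depth one, and delete those of depth greater than $k$. Then $\gamma$ is the potential produced by a unit current injected at $l$. We use three standard facts [7, Ch. 2]:

- The maximum principle holds. In particular, $\gamma(v)\le(M^{-1})_{vv}$.
- The entry $(M^{-1})_{vv}$ is the effective resistance from $v$ to the ground.
- Deleting edges cannot decrease this resistance.

## IV. Funnel Design without Global Information

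The second inequality in (6) is the usual one-step Harnack inequality. We combine it with (7) in an induction of the kind used for Kraft's inequality.

**Theorem 1.** Consider the MAS (1) with the observers (3), on any directed or undirected graph satisfying Assumption 2. For every target, the funnels
$$\rho_j(t)=\frac{\delta(t)}{n_j^{k-2}}\tag{8}$$
are valid.

*Proof.* Fix a source and put $\Gamma(v)=\sum_{j\succeq v}\gamma(j)n_j^{-(k-d(v))}$. We show that $\Gamma(v)\le\gamma(v)$ by downward induction on the depth. Equality holds at depth $k$. If $d(v)<k$, then (7), the induction hypothesis and (6) give
$$\Gamma(v)\le\frac{\gamma(v)+\sum_{u^-=v}\Gamma(u)}{1+|\mathcal N_v|}\le\frac{\gamma(v)+\sum_{u^-=v}\gamma(u)}{1+|\mathcal N_v|}\le\gamma(v).$$
Summing over the agents of depth two and using (6) yields (5). ∎

An agent uses the same relative width for all its targets. This width is unaffected by any modification of the graph that leaves $n_j$ unchanged.

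**Remark 2.** No positive rule $F(n_j)$ satisfies the condition $\|\rho\|\le\lambda_{\min}(M)\delta$ of [4] on all graphs. Attach $D$ paths of length $k$ to the target. Their endpoints have $n_j=k+1$, and $\lambda_{\min}(M)\le1$. The condition forces $F(k+1)\le D^{-1/2}$ for every $D$.

On directed graphs, (8) cannot be improved asymptotically, even by a constant factor.

**Theorem 2.** For every $n>k$, there are a strongly connected directed graph with $n$ agents and a target with the following property. For every admissible $c$, some $j\in\mathcal O$ has
$$n_j=n\quad\text{and}\quad c_j\le(n-k+1)^{-(k-2)}.$$

*Proof.* Take a directed cycle $i\to v_1\to\dots\to v_{k-1}\to i$ and a set $J$ of $D=n-k$ further agents. For each $j\in J$, add the edge $v_{k-1}\to j$ and the edges $j\to v_s$, $2\le s\le k-1$. Every $j\in J$ has depth $k$ and $n_j=n$.

Choose the source in $J$. The identity $\gamma^\top h=1$ gives $\gamma(v_2)=1$. The entries of $\gamma^\top M$ at $v_2,\dots,v_{k-1}$ vanish, so
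$$\gamma(v_{s+1})=(D+1)\gamma(v_s)\quad(2\le s\le k-2),\qquad\sum_{j\in J}\gamma(j)=(D+1)\gamma(v_{k-1}).$$
Thus $\sum_{j\in J}\gamma(j)=(D+1)^{k-2}$, and the claim follows from (5). ∎

## V. Funnel Design with a Bound on the Network Size

In this section, $\mathcal G$ is undirected and has at most $N$ agents.

### A. Design rule

For $2\le d\le k$, let $m_d=\lceil\log_2(k/d)\rceil$. Then $m_2=m$ and $m_k=0$. Define the set of *branching depths*
$$\mathcal B=\big\{\lfloor(k-1)/2^q\rfloor:\ q=0,\dots,m-1\big\}.$$
Its largest element is $k-1$, its smallest is $2$ or $3$, and any two elements $d<d'$ satisfy $d'\ge2d$. The number $m_d$ counts the integers $q\ge0$ with $2^qd\le k-1$. Hence $m_{d+1}=m_d-1$ if $d\in\mathcal B$, and $m_{d+1}=m_d$ otherwise.

For $y>0$, let $\omega(y)>1$ solve $\omega\ln\omega=y$. The function $\omega$ is increasing, and $\omega(y)\le1+y$. Given $n\ge2$ and $\Lambda>0$, set $S_2=1$ and, for $2\le d\le k-1$,
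$$S_{d+1}=r_dS_d,\qquad r_d=\begin{cases}n,&d\in\mathcal B,\\ \min\{n,\ \omega(\Lambda/S_d)\},&d\notin\mathcal B.\end{cases}\tag{9}$$
Finally, define $\Psi(n,\Lambda)=S_k$.

The sequence $n^{m_d}S_d$ is nondecreasing, starts at $n^m$ and ends at $\Psi$. It is unchanged at a step $d\in\mathcal B$, and $S_{d+1}\le S_d+\Lambda$ at every other step. Therefore, for $\Lambda\ge1$,
$$n^m\le\Psi(n,\Lambda)\le\min\{n^{k-2},\ kn^m\Lambda\}.\tag{10}$$

**Lemma 2.** Let $\hat r_d=2$ for $d\in\mathcal B$, and $\hat r_d=r_d$ otherwise. For each $2\le d\le k-1$, either $S_{d+1}=n^{d-1}$ or $S_{d+1}\ln\hat r_d\ge\Lambda$.

*Proof.* Suppose that $S_{d+1}<n^{d-1}$. Then $r_s=\omega(\Lambda/S_s)<n$ for some $s\le d$ with $s\notin\mathcal B$, and hence $S_{s+1}\ln r_s=\Lambda$. If $d\notin\mathcal B$, then $\omega(\Lambda/S_d)\le r_s<n$, so $S_{d+1}\ln r_d=\Lambda$. If $d\in\mathcal B$, then $S_{d+1}\ge nS_{s+1}\ge n\Lambda/\ln n\ge2\Lambda$, and $2\ln2>1$. ∎

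### B. Two inequalities for undirected graphs

The logarithmic exponent comes from a doubling property. An agent that descends from $v$ has, within $k$ hops, all descendants of $v$ down to depth $2d(v)$.

**Lemma 3.** For every $v\in\mathcal O$, $\ \sum_{j\succeq v}n_j^{-m_{d(v)}}\le1$.

*Proof.* We use downward induction on $d=d(v)$. For $d=k$, the sum has one term, which equals one. Let $d<k$ and $U=\{u\succeq v:d(u)\le2d\}$. For $j\succeq v$ and $u\in U$ we have $\operatorname{dist}(u,j)\le d+(k-d)=k$. Hence $n_j\ge|U|$, and it suffices to prove
$$\sum_{j\succeq v}n_j^{-(m_d-1)}\le|U|.$$
If $2d\ge k$, then $m_d=1$ and equality holds. Otherwise $m_{2d}=m_d-1$. Each $u\in U$ of depth less than $2d$ contributes at most one to the sum. By the induction hypothesis, so does each $u\in U$ of depth $2d$ together with all its descendants. ∎

Let $\tilde\gamma=\gamma+1/N$. Set $E(v)=0$ if $d(v)=2$, and otherwise
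$$E(v)=\big(\tilde\gamma(v)-\tilde\gamma(v^-)\big)\ln\frac{\tilde\gamma(v)}{\tilde\gamma(v^-)}\ge0.$$
The next estimate uses a logarithmic test function, a classical device in potential theory. A closely related bound for electrical flows appears in the proof of [8, Prop. 3.2].

**Lemma 4.** $\sum_{v\in\mathcal O}E(v)\le2\ln N$.

*Proof.* Let $\psi=\ln(1+N\gamma)$, entrywise. Since $M$ is symmetric,
$$\psi(l)=\gamma^\top M\psi=\sum_{\{u,v\}}(\gamma(u)-\gamma(v))(\psi(u)-\psi(v))+\sum_vh_v\gamma(v)\psi(v),$$
where the first sum runs over the edges inside $\mathcal O$. All terms are nonnegative, and the forest edges contribute $\sum_vE(v)$. The resistance from $l$ to the ground is at most $d(l)-1$, so $\gamma(l)\le N-2$ and $\psi(l)\le2\ln N$. ∎

### C. Performance guarantee

**Theorem 3.** Consider the MAS (1) with the observers (3), on an undirected graph with at most $N$ agents that satisfies Assumption 2. For every target, the funnels
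$$\rho_j(t)=\frac{\delta(t)}{2k^2\,\Psi(n_j,\ln N)}\tag{11}$$
are valid. By (10), so are the funnels $\delta(t)/(2k^3n_j^m\ln N)$.

*Proof.* Fix a source and let $\Lambda=\ln N$. Let $\pi(v)$ be the product of $|\mathcal N_u|^{-1}$ over the strict ancestors $u$ of $v$ in the forest. By (6), $\sum_{d(v)=d}\pi(v)\gamma(v)\le1$ for each $d\in\{2,\dots,k\}$. Define
$$\sigma(v)=\pi(v)\tilde\gamma(v)+E(v)/\Lambda.$$
By Lemma 4, $\sum_v\sigma(v)\le(k-1)+1+2=k+2$.

Fix $j\in\mathcal O$, and let $v_2,\dots,v_{d(j)}=j$ be the forest path leading to it. Evaluate (9) at $n=n_j$, and put
$$X_d=\frac{\tilde\gamma(v_d)}{n^{m_d}S_d}.$$
Then $X_2=n^{-m_2}\sigma(v_2)$. Let $\kappa_d=2$ for $d\in\mathcal B$, and $\kappa_d=1$ otherwise. We claim that
$$X_{d+1}\le\kappa_dX_d+n^{-m_{d+1}}\sigma(v_{d+1}).\tag{12}$$

If $S_{d+1}=n^{d-1}$, this follows from $\pi(v_{d+1})\ge n^{-(d-1)}$, which holds by (7).

Otherwise, Lemma 2 gives $S_{d+1}\ln\hat r_d\ge\Lambda$. For $a,b>0$ and $r>1$, we have
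$$a\le rb+\frac{(a-b)\ln(a/b)}{\ln r}.$$
Indeed, the last term is nonnegative, and it exceeds $a-b$ when $a>rb$. Apply this with $a=\tilde\gamma(v_{d+1})$, $b=\tilde\gamma(v_d)$ and $r=\hat r_d$. Dividing by $n^{m_{d+1}}S_{d+1}=(\hat r_d/\kappa_d)\,n^{m_d}S_d$ proves (12).

Now iterate (12). Since $n^{m_d}S_d\le\Psi(n,\Lambda)$ and $|\mathcal B|=m$,
$$\frac{\gamma(j)}{\Psi(n_j,\Lambda)}\le X_{d(j)}\le2^m\sum_{v:\,j\succeq v}n_j^{-m_{d(v)}}\sigma(v).$$
Sum over $j$, exchange the sums and apply Lemma 3. As $2^m\le k-1$,
$$\sum_j\frac{\gamma(j)}{\Psi(n_j,\Lambda)}\le2^m\sum_v\sigma(v)\le(k-1)(k+2)\le2k^2.$$
This is (5) for the relative widths in (11). ∎

**Remark 3.** The agents need not agree on $N$. The recursion (12) is derived separately for each $j$, and it remains true if $j$ evaluates (9) with any $\Lambda_j\ge\ln N$.

## VI. Optimality on Undirected Graphs

We now show that the recursion (9) has the exact worst-case order.

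**Theorem 4.** There are constants $n_0$ and $C_k$, depending only on $k$, with the following property. For all integers $n\ge n_0$ and $N\ge n^{m+1}$, there are a connected undirected graph with at most $N$ agents and a target such that, for every admissible $c$, some $j\in\mathcal O$ has
$$n_j=n\quad\text{and}\quad c_j\le\frac{C_k}{\Psi(n,\ln N)}.$$

The graph consists of a chain of hubs, along which the potential decays geometrically, and of many trees tied to the hubs by long paths. The ties keep the leaves of each tree at a high potential. They are long enough that no leaf can see beyond a hub.

*Proof.* Let $\Lambda=\ln N$, and take $r_d$ and $S_d$ from (9).

*Step 1: parameters.* For $2\le d\le k-1$, factor $r_d=b_dR_d$, where
$$R_d=\begin{cases}r_d,&d\notin\mathcal B,\\ \min\{n,\ 1+\Lambda/S_{d+1}\},&d\in\mathcal B\setminus\{k-1\},\\ 1,&d=k-1.\end{cases}$$
In all three cases,
$$b_d\ge1,\qquad 1\le R_d\le\min\{n,1+\Lambda/S_d\},\qquad S_{d+1}\ln R_d\le\Lambda.$$
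Since $S_d$ is increasing, $R_s\le R_d$ whenever $d\in\mathcal B$ and $s\ge d$. For such $d$ and $s$ we thus have $b_dR_s\le n$.

Let $K=3k^3$. For $y\ge1$, let $[y]$ be the largest power of two not exceeding $\max\{1,y/K\}$. Then $y/(2K)\le[y]\le y$ and $[y][y']\le\max\{1,yy'/K\}$. Define
$$\beta_d=[b_d],\qquad2^{\tau_d}=[R_d],\qquad\bar S_s=\prod_{d=2}^{s-1}\beta_d2^{\tau_d}.$$
Note that $\beta_d=1$ for $d\notin\mathcal B$, that $\tau_{k-1}=0$, and that an interval $(s/2,s]$ contains at most one element of $\mathcal B$. For $n\ge K$ and $2\le s\le k-1$ we obtain
$$2^{\tau_s}\prod_{s/2<d\le s}\beta_d\le\frac nK,\qquad\tau_s\bar S_{s+1}\le2\Lambda,\qquad\bar S_k\ge\frac{\Psi(n,\Lambda)}{(2K)^{2k}}.\tag{13}$$

Put $L=\lfloor\Lambda/(2k)\rfloor$ and $\varepsilon=1/(128k^2)$. We have $\sum_d\tau_d\le k\log_2(1+\Lambda)$ and $N\ge n_0$. Hence $n_0\ge K$ can be chosen so large that
$$L\ge\frac{\Lambda}{4k},\qquad\sum_d\tau_d\le L-4,\qquad\varepsilon2^L\ge L,\qquad N^{(1-\ln2)/k}\ge16.\tag{14}$$

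*Step 2: the graph.* All paths introduced below have new interior vertices. Take a target $i$ and hubs $H_4,\dots,H_{2L+1}$. For $4\le p\le2L$, join $H_p$ to $H_{p+1}$ by $2^{p+1}$ paths of length two, and to $i$ by one path of length two. Join $H_{2L+1}$ to $i$ by $2^{2L+1}$ paths of length two.

For each $p\in\{L+1,\dots,2L\}$, add $Q_p=\lfloor\varepsilon2^p/L\rfloor$ copies of the following *cell of type $p$*.

- An *anchor* is adjacent to $i$ and to the root of a tree.
- The root has generation $2$. For $2\le s\le k-1$, each tree vertex of generation $s$ has $\beta_s$ children. The vertices of generation $k$ are the *leaves*.
- A tree vertex $v$ of generation $s$ has *level* $\operatorname{lev}(v)=p-\sum_{d<s}\tau_d$. If $s\le k-1$, it is joined to $H_{\operatorname{lev}(v)}$ by $2k\beta_s2^{\tau_s}$ paths of length $s$, called its *ties*.

By (14), all levels lie between $4$ and $2L$. Summing over the vertices of generation $s$ in all cells of type $p$ gives
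$$\sum_v2^{-\operatorname{lev}(v)}=Q_p2^{-p}\bar S_s,\qquad\text{where}\quad\frac{\varepsilon}{2L}\le Q_p2^{-p}\le\frac\varepsilon L.\tag{15}$$

The hubs have depth two, and the midpoints between them have depth three. A tree vertex of generation $s$ has depth at most $s$. The $t$-th vertex on one of its ties has depth at most $\min\{s+t,\,2+s-t\}\le s+1\le k$. Hence $\mathcal O$ contains all agents except $i$ and its neighbors.

*Step 3: neighborhood sizes.* Fix a leaf $j$. A path from $j$ can leave its cell only through $i$ or a hub, and it needs at least $k$ edges to reach either. So every agent within $k$ hops of $j$ is one of the following:

- the target, the anchor or the root;
- a child of a tree vertex that is within $k-1$ hops of $j$;
- a vertex on a tie of such a tree vertex, possibly the hub at its end.

If a vertex of generation $s$ has its last common ancestor with $j$ in generation $t$, its distance from $j$ in the cell is $k+s-2t$. This is at most $k-1$ exactly when $t>s/2$. There are $\prod_{s/2<d<s}\beta_d$ such vertices. Each has at most $3k^2\beta_s2^{\tau_s}$ children and tie vertices in total. By (13),
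$$n_j\le3+3k^2(k-2)\frac nK\le n.$$
By symmetry, all leaves have the same neighborhood size. Attach pendant agents to each anchor until $n_j=n$ for every leaf. These agents are $k$ hops from the leaves of their cell. They have no neighbors in $\mathcal O$, so they do not affect the potentials below.

Every agent of a cell is within $k$ hops of one of its leaves, and leaves with the same parent have the same agents within $k$ hops. A cell has at most $n^{m-1}$ vertices of generation $k-1$, so it has at most $n^m$ agents. There are at most $2^{2L+1}$ cells and at most $2^{2L+3}$ other agents. Since $n^m\le N^{m/(m+1)}\le N^{1-1/k}$, it follows from (14) that the number of agents is at most
$$2^{2L+4}n^m\le16\,N^{(\ln2)/k}N^{1-1/k}\le N.$$

*Step 4: upper bounds on the potential.* Take the source $H_4$. The paths from $H_p$ to $H_{p+1}$ have joint resistance $2^{-p}$. The edges from $H_{2L+1}$ to the ground have joint resistance $2^{-(2L+1)}$. By the facts in Section III-B,
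$$\gamma(H_p)\le2^{1-p}.\tag{16}$$

On a cell, define a comparison function $\bar\gamma$. It equals $2^{2-\operatorname{lev}(v)}$ at each tree vertex $v$, equals $2^{1-p}$ at $H_p$, vanishes at the anchor, and is linear along the ties. It is harmonic inside the ties, and also at the leaves because $\tau_{k-1}=0$.

Consider the currents that $\bar\gamma$ produces at a tree vertex of generation $s\le k-1$ and level $p$. The current arriving from its children is $4\beta_s(2^{\tau_s}-1)2^{-p}$. The current leaving through its ties is $(2k/s)\beta_s2^{\tau_s}2^{1-p}$, which is larger. The current leaving toward its parent, or toward the anchor, is nonnegative. So $\bar\gamma$ is superharmonic on the cell. By (16) and the maximum principle,
$$\gamma(v)\le4\cdot2^{-\operatorname{lev}(v)}\quad\text{for every tree vertex }v.\tag{17}$$

*Step 5: lower bounds on the potential.* Fix $4\le p\le2L$. Let $U_p$ consist of the hubs $H_4,\dots,H_p$, the midpoints between them, and the tree vertices of level at most $p$ together with their ties. This set contains the source, so the net current leaving it is one. The edges leaving it are of four kinds.

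1. The paths from $H_p$ to $H_{p+1}$ carry at most $2^p\gamma(H_p)$.
2. The edges from hubs to the ground carry at most $\sum_{p'\ge4}2^{1-p'}=1/4$, by (16).
3. The edges from roots to anchors carry at most $4\varepsilon$, by (15) and (17).
4. The remaining edges join a tree vertex of generation $s+1$ and level at most $p$ to a parent of level greater than $p$. For each $s$, this occurs in at most $\tau_s$ types of cell. By (15), (17), (13) and (14), these edges carry at most $4\varepsilon\tau_s\bar S_{s+1}/L\le32k\varepsilon$ for each $s$.

The last two kinds together carry at most $32k^2\varepsilon=1/4$. Hence
$$\gamma(H_p)\ge2^{-p-1}.$$

Let $v$ be a tree vertex of generation $k-1$ and level $p$. Its children are pendant, so they have potential $\gamma(v)$, and they also have level $p$. The ties of $v$ have joint conductance at least one. Its only other edge leads to a vertex of nonnegative potential. Therefore $\gamma(v)\ge\gamma(H_p)/2\ge2^{-p-2}$.

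Summing over the set $J$ of all leaves, and using (15) and (13), we get
$$\sum_{j\in J}\gamma(j)\ge\frac14\sum_{p=L+1}^{2L}Q_p2^{-p}\bar S_k\ge\frac{\varepsilon}{8}\bar S_k\ge\frac{\Psi(n,\Lambda)}{C_k},\qquad C_k=\frac{8(2K)^{2k}}\varepsilon.$$
The theorem now follows from (5). ∎

Let $F^*(n,N)$ be the supremum of $F(n)$ over all rules $F$ that are admissible on every undirected graph with at most $N$ agents.

**Corollary 1.** Let $n\ge n_0$ and $N\ge n^{m+1}$. Then $1/F^*(n,N)\asymp\Psi(n,\ln N)$, and the rule (11) attains this order for all such $n$ at once. In particular:

(i) If $\ln N\le n$, then
$$\frac1{F^*(n,N)}\asymp\begin{cases}n^m,&k\le3\cdot2^{m-1},\\[2pt] n^m\,\dfrac{\ln N}{\ln\ln N},&k>3\cdot2^{m-1}.\end{cases}$$

(ii) If $\ln N\ge n^{k-3}\ln n$, then $1/F^*(n,N)\asymp n^{k-2}$. Every rule that is admissible on all undirected graphs satisfies $F(n)\le C_kn^{-(k-2)}$.

*Proof.* The first claim combines Theorems 3 and 4. Let $\Lambda=\ln N$.

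For (i), every $d>\min\mathcal B$ has $S_d\ge n\ge\Lambda$. So $1<r_d\le2$ for all such $d\notin\mathcal B$. If $k\le3\cdot2^{m-1}$, then $\min\mathcal B=2$ and $\Psi\asymp n^m$. Otherwise $\min\mathcal B=3$, and there is the additional factor $r_2=\omega(\Lambda)\asymp\Lambda/\ln\Lambda$.

For (ii), every $d\le k-2$ has $\Lambda/S_d\ge n\ln n$. Hence all $r_d$ equal $n$, and $\Psi=n^{k-2}$. The last claim is Theorem 4 with $N$ sufficiently large. ∎

**Remark 4.** Theorems 2 and 4 apply to every admissible vector, however it is computed. They are specific to the disagreement (2). If each agent listened only to one parent on a shortest path, the relative width $1/(k-1)$ would be admissible. That observer needs routing information for every target, which Assumption 2 does not provide, and it discards all redundant links.

## VII. Examples

The values in this section are evaluated from the formulas.

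Take $k=3$ and $N=8$, as in the simulation of [4]. For an unknown directed graph, [6, Eqs. (12)–(14)] gives the relative width
$$\frac1{\sqrt{N-2}}\left(\frac{N-3}{(N-2)(N^2-3N+1)}\right)^{(N-3)/2}\approx2.4\cdot10^{-5}.$$
Theorem 1 gives at least $1/8$ on every fixed graph. For $N=20$, the two values are about $4\cdot10^{-23}$ and at least $1/20$. This compares only the conversion from disagreement bounds to error bounds, since [6] also handles switching.

The table lists the optimal order of $\delta/\rho_j$ on undirected graphs, for large $n=n_j$.

| $k$ | No bound on $N$ | Known $N$ with $n^{m+1}\le N\le\exp(n)$ |
|---|---|---|
| 3 | $n$ | $n$ |
| 4 | $n^2$ | $n\ln N/\ln\ln N$ |
| 5 | $n^3$ | $n^2$ |
| 6 | $n^4$ | $n^2$ |
| 8 | $n^6$ | $n^2\ln N/\ln\ln N$ |
| 12 | $n^{10}$ | $n^3$ |

Further iterated logarithms appear between the two regimes. For $k=6$ we have $\mathcal B=\{2,5\}$. If $\ln N\asymp n^2$, then (9) gives $S_3=n$, $S_4\asymp n^2/\ln n$ and $S_5\asymp n^2/\ln\ln n$. The optimal order of $\delta/\rho_j$ is then $n\ln N/\ln\ln\ln N$.

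## VIII. Conclusion and Future Work

On time-invariant graphs, each agent of a $k$-hop PPSO can select a valid funnel from its own neighborhood size. Without further information, the optimal exponent is $k-2$ for both directed and undirected graphs. On undirected graphs, a bound $N$ on the network size lowers the exponent to $\lceil\log_2k\rceil-1$, up to a factor logarithmic in $N$. For large neighborhoods and $N\ge n^{m+1}$, the recursion (9) gives the exact worst-case order.

The constant $C_k$ in Theorem 4 is large, and the best dependence on $k$ remains open. So does the extension of local funnel design to switching graphs, where $n_j$ changes with time.
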